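\documentclass[11pt]{article}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\cm}{\chi^2_{\mathrm M}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Quantum Relative Entropy under Measured Chi-Squared Constraints:\\
Asymptotically Sharp Bounds and the Absence of Finite-Dimensional Extremizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sason determined the largest relative entropy $F(A,B)$ between two
distributions whose chi-squared divergences in the two orders are at most $A$
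and $B$, and showed that two points suffice to attain it. We ask how much of
this survives for finite-dimensional quantum states when the constraints are
imposed on the outcomes of every measurement. For all $A,B\in(0,\infty)$, we
determine the supremum of the Umegaki relative entropy up to an error
$O(\min\{A,B,1\})$ with an absolute constant. As $A=B\to0$, it is
$\frac A4(\log\frac1A-\log\log\frac1A)+O(A)$, whereas $F(A,A)\sim A/2$.
Qubits are optimal to this accuracy. Nevertheless, for every
$A,B\in(0,\infty)$, the supremum exceeds $F(A,B)$ and is attained in no finite
dimension. In fact, states of dimension $d\ge2$ miss it by at least $d^{-C}$,
where $C$ depends only on $A$ and $B$. This obstruction requires both
constraints. Under the forward constraint alone, dimension
$O(\log^2(1/\eta))$ suffices to come within $\eta$ of the supremum, for fixed
$A$ as $\eta\to0$.
\end{abstract}

\section{Introduction}

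Suppose that no measurement produces a large chi-squared divergence between
two quantum states, in either order. How large can their relative entropy be,
and how large a system is needed to approach that value?

The classical question was answered by Sason~\cite{Sason}. If
$\chi^2(P\|Q)\le A$ and $\chi^2(Q\|P)\le B$, then
\begin{equation}\label{eq:F}
 D(P\|Q)\le F(A,B):=\int_0^1
 \frac{\lambda\dd\lambda}{(1-\lambda)/B+\lambda/A+\lambda(1-\lambda)},
\end{equation}
with equality for a Bernoulli pair. It follows that both relative entropies
vanish when one chi-squared divergence vanishes and the other stays bounded.
All logarithms in this paper are natural.

Let $\rho$ and $\sigma$ be density matrices of the same finite dimension.
Their Umegaki relative entropy is
$D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. The \emph{measured}, or Bures,
chi-squared divergence $\cm(\rho\|\sigma)$ is the supremum over measurements of
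the chi-squared divergence between the outcome distributions. It is the
smallest quantum extension of $\chi^2$ that satisfies data processing, and it
is used in goodness-of-fit testing and tomography~\cite{TV,FO}.
By~\cite{BC,TV} (see \cite[Definition~2.26]{FO}), it equals
$\cQ(\rho\|\sigma)-1$, where
\begin{equation}\label{eq:Q}
 \cQ(\rho\|\sigma):=\sup_{X=X^*}\bigl\{2\Tr\rho X-\Tr\sigma X^2\bigr\}
 =\sum_{i,j}\frac{2|\rho_{ij}|^2}{\sigma_i+\sigma_j}.
\end{equation}
The sum is taken in an eigenbasis of $\sigma$, with $0/0=0$, and the second
equality holds for any Hermitian $\rho$.

We also use $D$ and $\cQ$ for positive semidefinite matrices of arbitrary
trace. Both are homogeneous of degree one and additive over direct sums. The
function $\cQ$ is lower semicontinuous, and it is finite exactly when the
support of $\rho$ lies in that of $\sigma$. When it is finite in both orders,
we restrict to the common support, so that $\rho,\sigma>0$. The maximizers in
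\eqref{eq:Q} for the two orders are then the positive definite solutions $L,M$
of
\begin{equation}\label{eq:LM}
 \rho=\tfrac12(L\sigma+\sigma L),\qquad \sigma=\tfrac12(M\rho+\rho M).
\end{equation}

Call a pair of states \emph{feasible} if $\cm(\rho\|\sigma)\le A$ and
$\cm(\sigma\|\rho)\le B$. Let $\Phi_d(A,B)$ be the supremum of
$D(\rho\|\sigma)$ over feasible pairs of dimension at most $d$, and let
\[
 \Phi(A,B):=\sup_d\Phi_d(A,B).
\]
Unless stated otherwise, $A$ and $B$ are positive and finite. We write
$B=\infty$ when the reverse constraint is dropped. Diagonal states give
$\Phi_2(A,B)\ge F(A,B)$.

\paragraph{Related bounds.}
Under stronger quantum constraints, \eqref{eq:F} transfers without change. The
Nussbaum--Szko\l a distributions~\cite{NS} preserve the relative entropy and
the Petz--R\'enyi divergences \cite[Proposition~2.21]{FO}. Hence \eqref{eq:F}
holds if $\Tr\rho^2\sigma^{-1}\le1+A$ and $\Tr\sigma^2\rho^{-1}\le1+B$. The
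classical representation of Liu, Hirche, and Cheng~\cite{LHC} gives a similar
transfer for the $f$-divergences of Hirche and Tomamichel~\cite{HT}.

Measured constraints behave differently. Flammia and
O'Donnell~\cite[Section~1.1]{FO} point out that neither $D$ nor $\cm$ is
bounded by a constant multiple of the other. In one direction, the familiar
reason is that the Kubo--Mori metric, which is the Hessian of $D$, exceeds the
Bures metric by a logarithmic factor near singular states; see~\cite{Petz} for
these metrics. The upper bounds on $D$ of Audenaert and Eisert~\cite{AE} and of
\cite[Theorem~2.32]{FO} depend on the eigenvalues of the states. A
dimension-free bound follows quickly by estimating each binary test separately
in Frenkel's integral formula~\cite{Frenkel}. We record it in
Lemma~\ref{lem:binary} and claim no novelty for that step. With two constraints
it can have the wrong leading constant, because the estimates for different
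tests cannot all be tight at once.

Classical extremal problems for $f$-divergences reduce to small alphabets, by
results of Harremo\"es and Vajda~\cite{HV} and of Guntuboyina, Saha, and
Schiebinger~\cite{GSS}. Quantum Pinsker-type inequalities also reduce to binary
distributions~\cite{WKS}. Failure of finite-dimensional attainment is known for
nonlocal games~\cite{Slofstra}. We know of no earlier dimension lower bound for
the problem studied here.

\paragraph{Main results.}
Let $m=\min\{A,B\}$ and $\mu=\min\{m,1\}$. For $A<1$, set
\begin{equation}\label{eq:G}
 G(A,B):=\frac m4\left(\frac{(\log A)^2}{\log(1/m)}+\log\zeta\right),
 \qquad
 \zeta:=\min\left\{1,\ \frac{|A-B|}{m}+\frac1{\log(1/m)}\right\},
\end{equation}
and set $G(A,B):=0$ for $A\ge1$. Proposition~\ref{prop:value} shows that,
uniformly in $A$ and $B$,
\[
 \Phi(A,B)=F(A,B)+G(A,B)+O(\mu).
\]
Thus Sason's convergence statement survives, and his bound remains
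asymptotically sharp when $B\to0$ with $A$ fixed. When $A=B\to0$, it fails by
an unbounded factor.

The reduction to a small alphabet fails for every $A$ and $B$.
Proposition~\ref{prop:dimension} gives the lower bound
\[
 \Phi(A,B)-\Phi_d(A,B)\ge d^{-C(A,B)},\qquad d\ge2.
\]
Without the reverse constraint, Proposition~\ref{prop:one} gives
\[
 \Phi(A,\infty)-\Phi_{16n^2+5}(A,\infty)\le10\sqrt{1+A}\;2^{-n}.
\]
So coming within $\eta$ of the optimum takes two points classically and at most
polylogarithmic dimension under the forward measured constraint. Under both
measured constraints, it takes dimension at least a power of $1/\eta$.

Section~\ref{sec:value} evaluates $\Phi$. Section~\ref{sec:one} treats the
forward constraint alone and shows that the reverse constraint is always
active. Section~\ref{sec:dimension} uses this fact to prove the dimension lower
bound.

\section{The largest relative entropy under forward and reverse measured constraints}
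\label{sec:value}

Implicit constants in this section are absolute unless a subscript indicates
otherwise.

\begin{proposition}\label{prop:value}
There is an absolute constant $C_0$ such that, for all $A,B\in(0,\infty)$,
\[
 F(A,B)+G(A,B)-C_0\mu\le\Phi_2(A,B)\le\Phi(A,B)\le F(A,B)+G(A,B)+C_0\mu .
\]
\end{proposition}

We give some consequences before turning to the proof.

\begin{corollary}
The following hold as $B\to0^+$.
\begin{enumerate}
\item $\Phi(B,B)=\frac B4\bigl(\log\frac1B-\log\log\frac1B\bigr)+O(B)$.
\item For fixed $\alpha\in[0,1)$,
\[
 \Phi(B^\alpha,B)\sim\bigl(1-\tfrac\alpha2\bigr)^2B\log\tfrac1B,
 \qquad F(B^\alpha,B)\sim(1-\alpha)B\log\tfrac1B .
\]
\item For fixed $A$, we have $\Phi(A,B)=B\log\frac1B+O_A(B)$ and
$\Phi(B,A)=\frac B4\log\frac1B+O_A(B)$. In particular, if
$\cm(\rho_n\|\sigma_n)$ is bounded and $\cm(\sigma_n\|\rho_n)\to0$, then both
relative entropies tend to zero, whatever the dimensions.
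\end{enumerate}
\end{corollary}

\begin{proof}
Substitute into \eqref{eq:G} and use \eqref{eq:Fapprox} below.
\end{proof}

\begin{example}
Let $\rho$ and $\sigma$ be qubit states with eigenvalues $0.998$ and $0.002$,
whose leading eigenvectors have squared overlap $0.998$. By \eqref{eq:qubit}
below, the pair is feasible for $A=B=0.01$, and
$D(\rho\|\sigma)\approx0.01238$. The classical bounds are
$F(A,B)\approx0.00499$ and $\log(1+A)\approx0.00995$.
\end{example}

\subsection{Bounds from a single test}

Let $E_\gamma(\rho\|\sigma)=\Tr(\rho-\gamma\sigma)_+$, which is the maximum of
$\Tr(\rho-\gamma\sigma)P$ over projections $P$. Frenkel's
formula~\cite{Frenkel}, in the form given in~\cite{HT}, says that for states
\begin{equation}\label{eq:frenkel}
 D(\rho\|\sigma)=\int_1^\infty\left(\frac{E_\gamma(\rho\|\sigma)}{\gamma}
 +\frac{E_\gamma(\sigma\|\rho)}{\gamma^2}\right)\dd\gamma .
\end{equation}
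Write $\Delta=\rho-\sigma$ and
\[
 h(t):=t\max\{E_{1+t}(\rho\|\sigma),\,E_{1+t}(\sigma\|\rho)\},\qquad 0<t\le1 .
\]
For a projection $P$, let $x_P=\max\{\Tr\rho P,\Tr\sigma P\}$ and
$\delta_P=|\Tr\Delta P|$. If $P$ is optimal for $h(t)$, then
$0\le h(t)=t[(1+t)\delta_P-tx_P]$. For such $P$ we therefore have
$tx_P\le2\delta_P$. Maximizing over $x_P$ also gives, for $\kappa,r\ge0$,
\begin{equation}\label{eq:opt}
 \delta_P\le\kappa\sqrt{x_P}+r
 \quad\Longrightarrow\quad h(t)\le\tfrac14(1+t)^2\kappa^2+2tr .
\end{equation}

\begin{lemma}\label{lem:binary}
Let $(\rho,\sigma)$ be feasible, with $B=\infty$ allowed. Put
$\bar B=B/(1+B)$, with $\bar B=1$ if $B=\infty$. Then, for $0<t\le1$ and
$\gamma>1$,
\begin{gather}
 h(t)\le\frac m4(1+3t),\qquad
 E_\gamma(\rho\|\sigma)\le\frac{A}{4(\gamma-1)},\qquad
 E_\gamma(\sigma\|\rho)\le\frac{B}{4(\gamma-1)},\label{eq:basic}\\
 E_\gamma(\rho\|\sigma)\le\min\{\bar B,A/\gamma\}\qquad(\gamma\ge2).
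 \label{eq:tail}
\end{gather}
Moreover, $D(\rho\|\sigma)\le N+T+O(\mu)$, where
\begin{equation}\label{eq:NT}
 N:=2\int_{\sqrt\mu}^1\frac{h(t)}t\dd t\le\frac\mu4\log\frac1\mu+O(\mu),
 \qquad
 T:=\int_2^\infty\frac{E_\gamma(\rho\|\sigma)}\gamma\dd\gamma
 \le\bar B\log\Bigl(1+\frac A{\bar B}\Bigr)+\mu .
\end{equation}
For finite $B$,
\begin{equation}\label{eq:Fapprox}
 F(A,B)=\bar B\log(1+A/\bar B)+O(\mu).
\end{equation}
\end{lemma}

\begin{proof}
Let $p=\Tr\rho P$ and $q=\Tr\sigma P$. The measurement $\{P,I-P\}$ gives
$(p-q)^2\le Aq(1-q)$ and, for finite $B$, $(p-q)^2\le Bp(1-p)$. Thus
$\delta_P\le\sqrt{mx_P}$, and \eqref{eq:opt} bounds $h$. The other two bounds in
\eqref{eq:basic} follow from $p-\gamma q\le\sqrt{Aq}-(\gamma-1)q$ and symmetry.
Also $p-q\le\frac12(p+B(1-p))$, which implies $p-2q\le\bar B$. This proves
\eqref{eq:tail}.

In either order, $E_\gamma\le\sqrt\mu$ for $\gamma\ge1$, and
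$E_\gamma\le\min\{h(1),1\}\le\mu$ for $\gamma\ge2$. Hence the parts of
\eqref{eq:frenkel} not covered by $N$ and $T$ contribute $O(\mu)$. Integrating
\eqref{eq:basic} and \eqref{eq:tail} gives \eqref{eq:NT}.

Finally, put $s=1-\lambda$ and $g(s)=(s/\bar B+1/A)^{-1}$. The integrand in
\eqref{eq:F} lies between $(1-s)g(s)$ and $g(s)$, and $sg(s)\le\mu$.
Integrating $g$ proves \eqref{eq:Fapprox}.
\end{proof}

\begin{remark}\label{rem:cont}
Two consequences will be needed later. First,
$\Phi(A,\infty)\le\log(1+A)+O(1)$. Second, on pairs with
$\cm(\rho\|\sigma)\le A$, the function $D$ is uniformly continuous in trace
norm, uniformly in the dimension. Indeed, each $E_\gamma$ is Lipschitz in trace
norm with constant $\gamma$, and the integrand in \eqref{eq:frenkel} is at most
$(A+1)/\gamma^2$ for $\gamma\ge2$.
\end{remark}

\subsection{Incompatibility of two tests}

Let $\langle X,Y\rangle=\re\Tr X^*Y$, with norm $\|\cdot\|_2$. If
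$\Delta=\frac12(H\omega+\omega H)$, with $H$ Hermitian and
$\psi=\omega^{1/2}$, then every matrix $X$ satisfies
\begin{equation}\label{eq:score}
 2\re\Tr\Delta X=\langle H\psi,(X+X^*)\psi\rangle .
\end{equation}
By \eqref{eq:LM}, this applies to $(\omega,H)=(\sigma,L-I)$, where
$\|H\psi\|_2^2=\cm(\rho\|\sigma)$. It also applies to $(\omega,H)=(\rho,I-M)$,
where $\|H\psi\|_2^2=\cm(\sigma\|\rho)$.

The first lemma couples a test whose threshold is near one with a test whose
threshold is large.

\begin{lemma}\label{lem:far}
If $\rho,\sigma>0$ are states and $\cm(\sigma\|\rho)\le B$, then for $0<t\le1$,
$\gamma\ge2$, and $0\le c\le1$,
\[
 h(t)+cE_\gamma(\rho\|\sigma)\le\tfrac14(1+c)^2B+O\bigl(Bt+Bc\gamma^{-1/2}\bigr).
\]
\end{lemma}

\begin{proof}
Put $\psi=\rho^{1/2}$ and $\phi=(I-M)\psi$, so that $\|\phi\|_2^2\le B$. Let
$\Pi$ be optimal for $E:=E_\gamma(\rho\|\sigma)$, and let $p=\Tr\rho\Pi$ and
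$q=\Tr\sigma\Pi$. Then $q\le p/\gamma$ and
$p/2\le p-q=\langle\phi,\Pi\psi\rangle\le\sqrt{Bp}$. Hence $p\le4B$ and
$q\le4B/\gamma$.

Set $\xi=2\Pi\psi-\Pi\phi$. Then
\[
 \|\xi\|_2^2=4q+\|\Pi\phi\|_2^2\le4q+B,\qquad
 \langle\phi,\xi\rangle=2(p-q)-\|\Pi\phi\|_2^2\ge2E-B,
\]
and so
\begin{equation}\label{eq:phixi}
 \|\phi-c\xi\|_2^2\le(1+c)^2B-4cE+4c^2q .
\end{equation}
For any projection $P$, applying \eqref{eq:score} to $X=\Pi P$ gives
\[
 \langle\xi,P\psi\rangle=2\re\Tr\rho\Pi P-\langle\phi,\Pi P\psi\rangle
 =2\re\Tr\sigma\Pi P+\langle\phi,P\Pi\psi\rangle .
\]
By Cauchy--Schwarz, its absolute value is at most $2\sqrt{qx_P}+2B$. Therefore
\[
 \delta_P=|\langle\phi,P\psi\rangle|\le\kappa\sqrt{x_P}+2B,\qquad
 \kappa:=\|\phi-c\xi\|_2+2c\sqrt q .
\]
By \eqref{eq:phixi}, $\kappa^2\le(1+c)^2B-4cE+O(Bc\gamma^{-1/2})$, and in
particular $\kappa^2=O(B)$. Now apply \eqref{eq:opt}.
\end{proof}

The second lemma accounts for the term $\log\zeta$. If one test nearly exhausts
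both constraints, then tests with larger thresholds contribute little.

\begin{lemma}\label{lem:near}
Let $\cm(\rho\|\sigma)\le\bar m$ and $\cm(\sigma\|\rho)\le\bar m$. Suppose that
$\bar m-4h(t_0)\le z\bar m$, where $0<t_0\le\min\{z,1\}$. Then
$h(t)\le21\bar m\sqrt z/t$ for all $0<t\le1$.
\end{lemma}

\begin{proof}
By symmetry, assume that $h(t_0)=t_0\Tr(\Delta-t_0\sigma)\Pi$ for a projection
$\Pi$. Put $X=2t_0\Pi$, $H=L-I$, and $H'=I-M$. Then
$2\Tr\Delta X-\Tr\sigma X^2=4h(t_0)$. Since
$t_0\Tr\sigma\Pi\le\Tr\Delta\Pi\le\sqrt{\bar m\Tr\sigma\Pi}$, we also have
$\Tr\Delta X^2\le4t_0\bar m$. Expanding the squares gives
\begin{align*}
 \Tr\sigma(H-X)^2&=\cm(\rho\|\sigma)-4h(t_0)\le z\bar m,\\
 \Tr\rho(H'-X)^2&=\cm(\sigma\|\rho)-4h(t_0)+\Tr\Delta X^2\le5z\bar m .
\end{align*}
Let $P$ be optimal for $h(t)$, and write $x=x_P$. From
$tx\le2\delta_P\le2\sqrt{\bar mx}$ we get $x\le4\bar m/t^2$. Because
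$\re\Tr\rho H'P=\Tr\Delta P=\re\Tr\sigma HP$,
\[
 |\re\Tr\Delta XP|=|\re\Tr\rho(X-H')P-\re\Tr\sigma(X-H)P|\le4\sqrt{z\bar mx}.
\]
With $\psi=\sigma^{1/2}$, identity \eqref{eq:score} and $t_0\le\sqrt z$ yield
\[
 \langle PH\psi,X\psi\rangle=2\re\Tr\Delta XP-\langle H\psi,XP\psi\rangle
 \le8\sqrt{z\bar mx}+2t_0\sqrt{\bar mx}\le10\sqrt{z\bar mx}.
\]
Consequently,
\[
 \|PH\psi\|_2^2=\langle PH\psi,X\psi\rangle+\langle PH\psi,(H-X)\psi\rangle
 \le10\sqrt{z\bar mx}+\bar m\sqrt z\le21\bar m\sqrt z/t .
\]
Finally, $\delta_P=|\langle PH\psi,P\psi\rangle|\le\|PH\psi\|_2\sqrt x$, and
\eqref{eq:opt} completes the proof.
\end{proof}

\subsection{Qubit pairs and the proof of Proposition~\ref{prop:value}}

\begin{lemma}\label{lem:qubit}
Let $x,\delta,\eps\in(0,\frac16)$ and $S=(\delta-\eps)^2+2x(\delta+\eps)+x^2$.
If $S\le A\eps$ and $S\le B\delta$, then
\[
 \Phi_2(A,B)\ge\bigl(1-3(\delta+\eps)\bigr)
 \Bigl[x\log\frac1\eps+\Bigl(\delta\log\frac\delta\eps-\delta+\eps\Bigr)\Bigr].
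\]
Both summands in the square brackets are nonnegative.
\end{lemma}

\begin{proof}
Take qubit states $\rho,\sigma$ with smaller eigenvalues $\delta,\eps$, whose
leading eigenvectors have squared overlap $1-x$. In the eigenbasis of $\sigma$,
we have $\rho_{22}=\delta+x(1-2\delta)$ and
$|\rho_{12}|^2=(1-2\delta)^2x(1-x)$. Put $k=(1-2\delta)(1-2\eps)$. Substitution
gives
\begin{equation}\label{eq:qubit}
\begin{gathered}
 \eps(1-\eps)\,\cm(\rho\|\sigma)=\delta(1-\delta)\,\cm(\sigma\|\rho)
 =(\delta-\eps)^2+xk(1-k+xk)\le S,\\
 D(\rho\|\sigma)=\delta\log\frac\delta\eps+(1-\delta)\log\frac{1-\delta}{1-\eps}
 +x(1-2\delta)\log\frac{1-\eps}\eps .
\end{gathered}
\end{equation}
The middle term of $D$ is at least $\eps-\delta$. Now use this construction with
all three parameters multiplied by $\lambda=(1+\delta+\eps)^{-1}$. Since
$1-\lambda\eps\ge\lambda$ and $1-\lambda\delta\ge\lambda$, the resulting pair is
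feasible and satisfies the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Fix a sufficiently small absolute constant $m_0$. If $m>m_0$, then $G=O(\mu)$
and $N=O(\mu)$. The result follows from Lemma~\ref{lem:binary} and
$\Phi_2\ge F$. Assume from now on that $m\le m_0$, and put $u=\log(1/m)$.

\medskip\noindent\emph{The case $A>2B$.}
Here $m=B$, and $\zeta=1$ if $A<1$. Put $v=\min\{\log(A/B),u\}$ and $c=v/u$.
By \eqref{eq:G} and \eqref{eq:Fapprox},
\begin{equation}\label{eq:target}
 F+G=\tfrac14(1+c)^2Bu+\bar B\log^+\!A+O(B),
\end{equation}
where $\log^+\!A=\max\{\log A,0\}$. Integrating Lemma~\ref{lem:far} in $t$
gives, for each $\gamma\ge2$,
\[
 N+vE_\gamma(\rho\|\sigma)\le\tfrac14(1+c)^2Bu+O\bigl(B+Bv\gamma^{-1/2}\bigr).
\]
Average this over $[2,2e^v]$ with the probability measure
$\dd\gamma/(v\gamma)$. The result is
\[
 N+\int_2^{2e^v}\frac{E_\gamma(\rho\|\sigma)}\gamma\dd\gamma
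 \le\tfrac14(1+c)^2Bu+O(B).
\]
Splitting the rest of $T$ at $2A/B$ and using \eqref{eq:tail} bounds it by
$\bar B\log^+\!A+B/2$. This proves the upper bound.

If $A\ge1$, the lower bound is $\Phi_2\ge F$. Otherwise, let $\theta=(1+c)/2$
and
\[
 x=\theta(1-\theta)B,\qquad \eps=\frac{B^2}{A-B},\qquad \delta=\theta^2B+\eps .
\]
Then $S/\delta=4x+(x+\eps-\delta)^2/\delta\le
4\theta(1-\theta)B+(1-2\theta)^2B=B$, and $S/\eps\le B\delta/\eps\le A$. Since
$\eps\le2B^2/A\le B$, Lemma~\ref{lem:qubit} gives
\[
 \Phi_2\ge B\bigl[\theta(1-\theta)(u+v)+\theta^2v\bigr]-O(B)
 =\tfrac14(1+c)^2Bu-O(B),
\]
which matches \eqref{eq:target}.

\medskip\noindent\emph{The case $A\le2B$.}
Now $m\le A\le2m$. Thus $T=O(m)$ and
\[
 F+G=\tfrac m4\log(\zeta/m)+O(m),\qquad 1/u\le\zeta\le1 .
\]
If $B>2A$, then $\zeta=1$ and \eqref{eq:NT} gives the upper bound. Otherwise,
$\bar m:=\max\{A,B\}\le m(1+\zeta)$. Let $t_0$ maximize $h$ on
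$[\sqrt m,1/u]$, and put $y=\max\{0,1-4h(t_0)/m\}$. Lemma~\ref{lem:near}
applies with $z=\zeta+y$. It shows that the range $t\ge\sqrt z$ contributes
$O(m)$ to $N$. On the remaining range, use $h(t)\le\frac m4(1+3t)$, which
improves to $\frac m4(1-y+3t)$ on $[\sqrt m,1/u]$. Since $u-2\log u\ge u/2$,
\[
 N\le\frac m4\Bigl(\log\frac{\zeta+y}m-\frac{yu}2\Bigr)+O(m)
 \le\frac m4\Bigl(\log\frac\zeta m+\log(1+yu)-\frac{yu}2\Bigr)+O(m).
\]
The function $\log(1+s)-s/2$ is bounded above, so the upper bound follows.

For the lower bound, take $x=\frac m4(1-1/u)$ and
$\{\delta,\eps\}=\{x/\zeta,\ x+x/\zeta\}$. Let $\eps$ be the larger value if
$A\le B$, and the smaller one otherwise. Then $S=4x(x+x/\zeta)$, so the ratios
$S/\delta$ and $S/\eps$ are, in the appropriate order,
\[
 4x\le m\qquad\text{and}\qquad 4x(1+\zeta)\le m(1+\zeta-1/u)\le\max\{A,B\}.
\]
Also $\delta+\eps\le m/\zeta\le mu$. Lemma~\ref{lem:qubit} now gives
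$\Phi_2\ge\frac m4\log(\zeta/m)-O(m)$.
\end{proof}

\section{The largest relative entropy under the forward constraint alone}
\label{sec:one}

\begin{proposition}\label{prop:one}
Let $A\in(0,\infty)$.
\begin{enumerate}
\item For every integer $n\ge1$,
$\Phi(A,\infty)-\Phi_{16n^2+5}(A,\infty)\le10\sqrt{1+A}\,2^{-n}$.
\item $\Phi(A,\infty)>\log(1+A)$.
\item $\Phi(A,B)<\Phi(A,\infty)$ for every finite $B$, and
$\sup_{B<\infty}\Phi(A,B)=\Phi(A,\infty)$.
\end{enumerate}
\end{proposition}

The proof splits $\rho$ into pure components in a way that preserves the forward
divergence.

\begin{lemma}\label{lem:split}
For states $\rho,\sigma>0$, there are states $\hat\rho=\bigoplus_j\rho_j$ and
$\hat\sigma=\bigoplus_j\sigma_j$, with every $\rho_j$ of rank one, such that
$\cQ(\hat\rho\|\hat\sigma)=\cQ(\rho\|\sigma)$. In both orders, every $E_\gamma$
is at least as large for $(\hat\rho,\hat\sigma)$ as for $(\rho,\sigma)$. In
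particular, $D(\hat\rho\|\hat\sigma)\ge D(\rho\|\sigma)$.
\end{lemma}

\begin{proof}
Write $\rho=\sum_j\rho_j$ with $\rho_j\ge0$ of rank one, and set
$\sigma_j=2\int_0^\infty e^{-tL}\rho_je^{-tL}\dd t\ge0$. Then
$\rho_j=\frac12(L\sigma_j+\sigma_jL)$. The map $Y\mapsto LY+YL$ is injective, so
$\sum_j\sigma_j=\sigma$. Completing the square in \eqref{eq:Q} gives
$\cQ(\rho_j\|\sigma_j)=\Tr\sigma_jL^2$, and these values sum to
$\cQ(\rho\|\sigma)$. The remaining claims follow from the subadditivity of
$X\mapsto\Tr X_+$ and from \eqref{eq:frenkel}.
\end{proof}

Let $w$ be the spectral measure of $\sigma_j$ with respect to $\rho_j$, and let
$p=\Tr\rho_j$ be its mass. Since $\rho_j$ has rank one,
\begin{equation}\label{eq:block}
 \cQ(\rho_j\|\sigma_j)=\iint\frac{2\dd w(s)\dd w(t)}{s+t},\qquad
 D(\rho_j\|\sigma_j)=p\log p-\int\log s\dd w(s).
\end{equation}
The locations of the atoms of $w$ sum to at most $\Tr\sigma_j$. Conversely, take
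finitely many finitely supported measures on $(0,1]$ whose masses sum to one and
whose locations sum to at most one. They define a pair of states with these
blocks. Its dimension is the number of atoms plus one, the extra coordinate
carrying the remaining trace of the second state.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Replacing $\rho$ by $(1-t)\rho+t\sigma$ makes the supports equal and does not
increase $\cm(\rho\|\sigma)$. Letting $t\to0$ proves the equality in Item~3. It
also shows that we may assume $\rho,\sigma>0$ in Item~1.

\medskip\noindent\emph{Item 1.}
Apply Lemma~\ref{lem:split}, and associate with each block the vector in
$\mathbb R^4$ formed by its two traces, $\cQ$, and $D$. By Carath\'eodory's
theorem for cones, at most four rescaled blocks have the same total. We modify
the measure $w$ of each of these blocks in two steps. Neither step changes its
mass or increases $\cQ$ or the sum of its locations.

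First, merge the atoms in $(0,4^{-n}]$ into the one with the largest location.
By \eqref{eq:block}, $w((0,s])^2/s\le1+A$. The loss in $D$ is therefore at most
\[
 \int_0^{4^{-n}}\frac{w((0,s])}s\dd s\le2\sqrt{1+A}\,2^{-n}.
\]

Second, consider the intervals $(2^{-i-1},2^{-i}]$ for $0\le i<2n$. On each
interval with more than $2n$ atoms, replace $w$ by its $n$-point Gauss
quadrature. The new nodes lie in the interval, so their sum is at most
$n2^{-i}$, which is less than the old sum. Gauss quadrature is exact through
degree $2n-1$, and it does not overestimate the integral of a function with
nonnegative $2n$-th derivative. Applying this to $2/(s+t)$ in each variable
shows that $\cQ$ does not increase. On the interval, $\log s$ is within $9^{-n}$
of its Taylor polynomial of degree $2n-1$ at the midpoint. Hence this step loses
at most $2\cdot9^{-n}$ in $D$ over all blocks together.

Each block now has at most $4n^2+1$ atoms, and the total loss is at most
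$10\sqrt{1+A}\,2^{-n}$.

\medskip\noindent\emph{Item 2.}
For small $\eps>0$, use one block with mass $\eps$ at $\eps$ and mass $1-\eps$ at
$q=(1+4\eps)/(1+A-\eps)$. Then $q+\eps\le1$, and \eqref{eq:block} gives
$\cQ\le(1+4\eps)/q+\eps=1+A$ and
\[
 D=\log(1+A)+\eps\log(1/\eps)+O_A(\eps)>\log(1+A).
\]

\medskip\noindent\emph{Item 3.}
Suppose that $\Phi(A,B)=\Phi(A,\infty)$ for a finite $B$. Take a sequence of
feasible pairs along which $D(\rho\|\sigma)\to\Phi(A,\infty)$, and apply
Lemma~\ref{lem:split}. Then $D(\hat\rho\|\hat\sigma)-D(\rho\|\sigma)\to0$.

Let $\Pi$ project onto the support of $\hat\rho$, and put
$r=\Tr\hat\sigma(I-\Pi)$. We have $E_\gamma(\hat\sigma\|\hat\rho)\ge r$ for every
$\gamma$. If $r>0$, then \eqref{eq:basic} gives
$E_\gamma(\sigma\|\rho)\le r/2$ for $\gamma\ge1+B/(2r)$. By \eqref{eq:frenkel},
\[
 D(\hat\rho\|\hat\sigma)-D(\rho\|\sigma)\ge\frac{r^2}{2r+B},
\]
so $r\to0$.

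Let $\sigma'=\Pi\hat\sigma\Pi+(I-\Pi)\hat\sigma(I-\Pi)$. Then
$\|\sigma'-\hat\sigma\|_1\le2\sqrt r$. The state $\sigma'$ commutes with
$\hat\rho$, because $\Pi$ has rank one in each block. A measurement in a common
eigenbasis has the same outcome distribution on $\sigma'$ as on $\hat\sigma$.
Thus $\cm(\hat\rho\|\sigma')\le A$, and Jensen's inequality gives
$D(\hat\rho\|\sigma')\le\log(1+A)$. Remark~\ref{rem:cont} now implies
$\Phi(A,\infty)\le\log(1+A)$, contradicting Item~2.
\end{proof}

\section{A polynomial lower bound on the dimension under both constraints}
\label{sec:dimension}

\begin{proposition}\label{prop:dimension}
For every $A,B\in(0,\infty)$, there is a finite $C=C(A,B)$ such that
\[
 \Phi(A,B)-\Phi_d(A,B)\ge d^{-C}\qquad\text{for all }d\ge2 .
\]
In particular, $\Phi(A,B)>F(A,B)$, and no finite-dimensional pair attains
$\Phi(A,B)$.
\end{proposition}

\begin{remark}
The exponent $C$ is not explicit. We prove no matching upper bound, and we do
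not know whether $\Phi-\Phi_d$ decays polynomially or more slowly.
\end{remark}

The proof couples an eigenvector of $\rho$ with eigenvalue at least
$\Lambda\eps$ to a new level of weight $\eps$. This gains a multiple of
$\eps\log\Lambda$ in relative entropy. For a nearly optimal pair, every such
coupling must therefore be expensive in the constraints. A determinant estimate
shows that this is possible only if the effective rank of $\rho$ doubles each
time the eigenvalue scale drops by a fixed factor.

We carry this out in four lemmas. The parameters $A$ and $B$ are fixed, and
constants may depend on them but not on $d$.

\begin{lemma}\label{lem:lagrange}
There are $a,b>0$ and $a_0,b_0\in\mathbb R$ such that
\[
 \cL(\rho,\sigma):=a\cQ(\rho\|\sigma)+b\cQ(\sigma\|\rho)
 +a_0\Tr\rho+b_0\Tr\sigma-D(\rho\|\sigma)\ge0
\]
for all positive definite $\rho,\sigma$ of any dimension and any traces. For
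feasible states, $\cL(\rho,\sigma)\le\Phi(A,B)-D(\rho\|\sigma)$.
\end{lemma}

\begin{proof}
Consider the convex cone of points $(p,q,\alpha,\beta)$ with $p,q>0$,
$\alpha\ge p^2/q$, and $\beta\ge q^2/p$. Let $\Psi(p,q,\alpha,\beta)$ be the
supremum of $D(\rho\|\sigma)$ subject to $\Tr\rho=p$, $\Tr\sigma=q$,
$\cQ(\rho\|\sigma)\le\alpha$, and $\cQ(\sigma\|\rho)\le\beta$. Normalizing the
matrices and using Remark~\ref{rem:cont} gives
\begin{equation}\label{eq:growth}
 D(\rho\|\sigma)\le p\log\bigl(\cQ(\rho\|\sigma)/p\bigr)+O(p),
\end{equation}
so $\Psi$ is finite. It is homogeneous of degree one, and direct sums show that
it is superadditive. Hence it is concave, and it has a linear majorant
$a_0p+b_0q+a\alpha+b\beta$ that agrees with it at the interior point
$(1,1,1+A,1+B)$. Monotonicity in $\alpha$ and $\beta$ gives $a,b\ge0$. This
proves both inequalities.

Taking scalars $\rho\to\infty$ and $\sigma=1$ shows that $a>0$. If $b=0$, then
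$\Phi(A,B')\le\Phi(A,B)$ for all finite $B'$, contrary to Item~3 of
Proposition~\ref{prop:one}.
\end{proof}

\begin{lemma}\label{lem:regular}
There is a constant $K\ge1$ with the following property. For every $d$, there are
$\rho,\sigma>0$ of dimension at most $d$ such that
\[
 \Tr(\rho+\sigma)=2,\qquad \eta:=\cL(\rho,\sigma)\le\Phi(A,B)-\Phi_d(A,B),
\]
and the matrices $L,M$ in \eqref{eq:LM} have operator norm at most $K$.
\end{lemma}

\begin{proof}
Minimize $\cL$ over positive semidefinite $d\times d$ pairs with equal supports
and $\Tr(\rho+\sigma)=2$. The infimum $\eta$ lies in $[0,\Phi-\Phi_d]$. By
\eqref{eq:growth} and $a,b>0$, both values of $\cQ$ are bounded along a
minimizing sequence. Since $\cQ(\rho\|\sigma)\ge(\Tr\rho)^2/\Tr\sigma$, and
likewise in the reverse order, both traces stay away from zero. Along a
convergent subsequence, $\cQ$ is lower semicontinuous, and $D$ converges by
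Remark~\ref{rem:cont}. Thus a minimizer exists. Restrict it to its support.

Let $J_\sigma$ be the derivative of the matrix logarithm at $\sigma$. By
homogeneity, our pair minimizes $\cL-\frac\eta2\Tr(\rho+\sigma)$ without a trace
constraint. The gradients of $\cQ(\rho\|\sigma)$ in $\rho$ and $\sigma$ are $2L$
and $-L^2$. Stationarity therefore reads
\begin{equation}\label{eq:stationary}
\begin{aligned}
 aL^2&=2bM+(b_0-\eta/2)I+J_\sigma(\rho),\\
 bM^2&=2aL+(a_0-1-\eta/2)I+\log\sigma-\log\rho .
\end{aligned}
\end{equation}

We compare $J_\sigma(\rho)$ with $L$ using the Fourier method for matrix means
of Hiai and Kosaki~\cite{HK}. Put $R=\sigma^{-1/2}\rho\sigma^{-1/2}$ and
$x_{jk}=\frac12\log(\sigma_j/\sigma_k)$. In an eigenbasis of $\sigma$, the
entries of $L$ are $R_{jk}/\cosh x_{jk}$, and those of $J_\sigma(\rho)$ are
$R_{jk}x_{jk}/\sinh x_{jk}$. Equivalently,
\[
 L=\int_{\mathbb R}\frac{\sigma^{it}R\sigma^{-it}}{\cosh\pi t}\dd t,\qquad
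 J_\sigma(\rho)=\frac\pi2\int_{\mathbb R}
 \frac{\sigma^{it}R\sigma^{-it}}{\cosh^2\pi t}\dd t .
\]
Since $R\ge0$, we get $J_\sigma(\rho)\le2L$, and similarly $J_\rho(\sigma)\le2M$.
Operator concavity of the logarithm gives
$\log\sigma-\log\rho\le J_\rho(\sigma)-I\le2M$. Taking norms in
\eqref{eq:stationary} and adding,
\[
 a\|L\|^2+b\|M\|^2\le(2a+2)\|L\|+(2b+2)\|M\|+|a_0|+|b_0| .
\]
As $a,b>0$, this bounds both norms independently of $d$.
\end{proof}

Fix such a pair, and let $r_i$ be the eigenvalues of $\rho$. For $\eps>0$, define
the effective rank $n(\eps)$ and two positive matrices by
\[
 n(\eps)=\sum_i\frac{r_i}{r_i+\eps},\qquad
 S_1=\rho^{1/2}(\sigma+\eps I)^{-1}\rho^{1/2},\qquad
 S_2=\rho^{1/2}(I+M)(\rho+\eps I)^{-1}(I+M)\rho^{1/2}.
\]
The matrices measure the cost of coupling to a new level.

\begin{lemma}\label{lem:extend}
There is a constant $K_1>0$ such that the following holds. Let $\eps>0$,
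$\eps\ge\eta$, and $\Lambda>1$. Every unit vector $v$ in the span of the
eigenvectors of $\rho$ with $r_i\ge\Lambda\eps$ satisfies
\[
 v^*(I+S_1+S_2)v\ge K_1^{-1}\log\Lambda .
\]
\end{lemma}

\begin{proof}
Add one dimension, and set
\[
 \tilde\sigma=\sigma\oplus\eps,\qquad \rho_0=\rho\oplus\eps,\qquad
 \tilde\rho=\rho_0+Z,\qquad
 Z=\begin{pmatrix}0&z\\z^*&0\end{pmatrix},\qquad z=\tfrac12\sqrt\eps\,\rho^{1/2}v .
\]
The matrix $\rho_0^{-1/2}Z\rho_0^{-1/2}$ has norm $\frac12$. Hence
$\frac12\rho_0\le\rho_0+sZ\le\frac32\rho_0$ for $0\le s\le1$. Formula
\eqref{eq:Q} gives
\begin{equation}\label{eq:cost1}
 \cQ(\tilde\rho\|\tilde\sigma)=\cQ(\rho\|\sigma)+\eps+\eps\,v^*S_1v .
\end{equation}
For the reverse order, put $M_0=M\oplus1$ and substitute $X=M_0+Y$ in
\eqref{eq:Q}. We have $2\tilde\sigma=M_0\rho_0+\rho_0M_0$ and $\Tr ZM_0^2=0$.
The off-diagonal block of $ZM_0+M_0Z$ is $(I+M)z$. Using
$\tilde\rho\ge\frac12\rho_0$ and then \eqref{eq:Q}, we obtain
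\begin{align}
 \cQ(\tilde\sigma\|\tilde\rho)
 &=\cQ(\sigma\|\rho)+\eps+\sup_{Y=Y^*}\bigl\{-\Tr(ZM_0+M_0Z)Y-\Tr\tilde\rho Y^2\bigr\}\notag\\
 &\le\cQ(\sigma\|\rho)+\eps+\tfrac12\eps\,v^*S_2v .\label{eq:cost2}
\end{align}

Since $\log\tilde\sigma$ and $\log\rho_0$ are block diagonal,
$D(\tilde\rho\|\tilde\sigma)-D(\rho\|\sigma)=D(\tilde\rho\|\rho_0)$. We estimate
this by Taylor's formula, as in~\cite{GR}. The quadratic form
\[
 \Tr ZJ_\omega(Z)=\int_0^\infty\Tr Z(\omega+tI)^{-1}Z(\omega+tI)^{-1}\dd t
\]
is decreasing and homogeneous of degree $-1$ in $\omega$. Therefore, with $z_i$
the coordinates of $z$ in an eigenbasis of $\rho$,
\begin{equation}\label{eq:gain}
 D(\tilde\rho\|\rho_0)=\int_0^1(1-s)\Tr ZJ_{\rho_0+sZ}(Z)\dd s
 \ge\frac13\Tr ZJ_{\rho_0}(Z)
 =\frac23\sum_{i:\,r_i\ge\Lambda\eps}|z_i|^2\,\frac{\log(r_i/\eps)}{r_i-\eps}
 \ge\frac\eps6\log\Lambda .
\end{equation}
Insert \eqref{eq:cost1}--\eqref{eq:gain} into
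$\cL(\tilde\rho,\tilde\sigma)\ge0$, divide by $\eps$, and use $\eta\le\eps$. This
gives
\[
 \tfrac16\log\Lambda\le1+a+b+a_0+b_0+a\,v^*S_1v+\tfrac12b\,v^*S_2v ,
\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:det}
For every $\eps>0$, we have $\log\det(I+S_1+S_2)\le K_2\,n(\eps)$, where
$K_2=K^2+(K+2)^2$.
\end{lemma}

\begin{proof}
Let $f(s)=s/(s+\eps)$. By \eqref{eq:LM},
$\Tr S_1=\Tr Lf(\sigma)\le K\Tr f(\sigma)$. In an eigenbasis of $\rho$, the
diagonal entries of $\sigma$ are $M_{ii}r_i\le Kr_i$. Since $f$ is concave and
increasing, $\Tr f(\sigma)\le\sum_if(Kr_i)\le Kn(\eps)$. Thus
$\Tr S_1\le K^2n(\eps)$.

Next, \eqref{eq:LM} gives
\[
 (2I+M)\rho(2I+M)-\rho-(I+M)\rho(I+M)=2\rho+2\sigma\ge0 .
\]
The ordered eigenvalues of $(2I+M)\rho(2I+M)$ are at most $(K+2)^2$ times those
of $\rho$. Using $\det(I+Y^*Y)=\det(I+YY^*)$, we conclude that
\[
 \det(I+S_2)=\frac{\det\bigl(\eps I+\rho+(I+M)\rho(I+M)\bigr)}{\det(\eps I+\rho)}
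 \le\prod_i\frac{\eps+(K+2)^2r_i}{\eps+r_i}\le e^{(K+2)^2n(\eps)} .
\]
Finally, concavity of $\log\det$ gives
$\log\det(I+S_1+S_2)\le\log\det(I+S_2)+\Tr S_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dimension}]
Fix $\Lambda\ge8$ so large that $\log(K_1^{-1}\log\Lambda)\ge4K_2$. This choice
does not depend on $d$. Let $\eps>0$ satisfy $\eps\ge\eta$, and let $k$ be the
number of eigenvalues $r_i\ge\Lambda\eps$.

By Lemma~\ref{lem:extend} and the min-max principle, $I+S_1+S_2$ has $k$
eigenvalues that are at least $K_1^{-1}\log\Lambda$. Its other eigenvalues are at
least one. Lemma~\ref{lem:det} therefore gives $k\le n(\eps)/4$. Treating these
$k$ eigenvalues of $\rho$ separately from the rest, we get
\begin{equation}\label{eq:double}
 n(\Lambda^2\eps)\le k+\frac{1+\Lambda}{\Lambda^2}\,n(\eps)\le\tfrac12\,n(\eps).
\end{equation}

Since $\Tr\sigma=\Tr\rho M\le K\Tr\rho$ and $\Tr(\rho+\sigma)=2$, we have
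$\Tr\rho\ge1/K$. Every $r_i$ is at most $2$, so $n(1)\ge1/(3K)$. Let $j$ be the
least integer with $2^j>3Kd$. If $\eta\le\Lambda^{-2j}$, then $j$ applications of
\eqref{eq:double} give
\[
 d\ge n(\Lambda^{-2j})\ge2^jn(1)>d,
\]
a contradiction. Hence
\[
 \Phi(A,B)-\Phi_d(A,B)\ge\eta>\Lambda^{-2j}\ge(6Kd)^{-2\log_2\Lambda},
\]
which is at least $d^{-C}$ for all $d\ge2$ and a suitable $C$. The case $d=2$,
together with $\Phi_2\ge F$, gives $\Phi(A,B)>F(A,B)$.
\end{proof}

\end{document}
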